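# Independence of Topics in Hierarchical Mixture Models: a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Sandler's hierarchical mixture model, each topic arises from its parent by a random mutation whose distribution is set by an adversary. The main theorem about this model says that, with high probability, the $l$ topics on a path from the root have independence coefficient at least $\Delta/(18l)$, where $\Delta$ is a lower bound on the expected size of a mutation. We give a short proof of this theorem. We write down one test vector for each edge of the path, and check with Hoeffding's inequality that it responds to its own mutation and hardly at all to the others. The proof needs no induction, no net and no products of normalization constants.

The same argument works under a weaker hypothesis and gives a stronger conclusion: the path has a pseudoinverse with entries at most $16/\Delta$, a bound that does not involve $l$. From this we derive the guarantee for classifying documents along a path, with explicit constants.

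**General Terms:** Algorithms, theory

**Keywords:** Mixture models, topic hierarchies, condition numbers, concentration

## 1 Introduction

A mixture model describes a collection of texts through a set of topics, each of which is a distribution over terms. The words of a document are sampled from a weighted average of the topics, and classifying the document amounts to estimating the weights. Kleinberg and Sandler [7] showed that a linear estimator can do this from a number of words that does not grow with the vocabulary. What is needed is that the matrix $W$ of topics has a large *independence coefficient*

$$\Gamma(W)=\min_{\mathbf p\ne0}\frac{\|W\mathbf p\|_1}{\|\mathbf p\|_1}.$$

Arora, Ge, Koehler, Ma and Moitra [1] later observed that it is enough to bound the ratio with $\|\mathbf p\|_\infty$ in the denominator.

Large collections have many topics, and it is natural to arrange them in a tree. Models of this kind go back to [6, 2], and identifiability for one family of them is studied in [4]. We work with the model of Sandler [9], in which a child topic is a randomly perturbed copy of its parent. In that model a document can be placed along a known path, such as `base` → `science` → `physics`, even when the rest of the tree is unknown.

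This rests on Theorem 3.4 of [9], which gives $\Gamma(W)\ge\Delta/(18l)$ for a path of $l$ topics. The only earlier proof we know is the original one, which has four stages. It first establishes concentration for the norm of a fixed vector plus a random one. It then bounds the normalization constants. Next comes an induction along the path, in which every step takes a union bound over an exponentially large net of coefficient vectors and extends the estimate from the net to all vectors. Finally, it passes from mutations back to topics through products of the normalization constants.

The net is there because each vector $\mathbf p$ gets its own probabilistic estimate. We instead estimate fewer than $l^2$ inner products, none of which involves $\mathbf p$. The bound for all $\mathbf p$ then follows from the triangle inequality.

**Remark:** Several ingredients are familiar. Sign patterns are a standard source of dual certificates for $L_1$ problems (see, e.g., [3]). Our last step, which looks at the largest coefficient, is the classical argument for diagonally dominant matrices [10]. The use of Hoeffding's inequality and the regrouping of topics into increments both appear in [9]. There is also an analogue in expectation: a martingale with differences $X_k$ satisfies $\mathrm E|\sum_k X_k|\ge\frac12\max_k\mathrm E|X_k|$ (see [8]). What we add is the use of *conditionally centered* signs as test vectors. Centering makes a test nearly orthogonal to the earlier mutations as well as the later ones, however the adversary behaves.

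**1.1 Our Contributions.** Our main contribution is the new proof, which consists of Lemma 3.1 and Theorem 3.2 below and cites only Hoeffding's inequality. It covers the same arbitrary root, skewed mutations and adaptive adversary as [9].

Second, the proof improves the result at no extra cost. The required slope, which measures how widely a mutation is spread over the terms, drops by a factor of order $\sqrt l$ and no longer depends on $\Delta$. The conclusion becomes $\|W\mathbf p\|_1\ge\frac{\Delta}{16}\|\mathbf p\|_\infty$, which implies $\Gamma(W)\ge\Delta/(16l)$.

Third, we prove an explicit form of the classification guarantee [9, Corollary 3.6]. The bound on the entries of the pseudoinverse falls from $18l/\Delta$ to $16/\Delta$, so the sufficient document length falls by a factor of order $l^2$.

**1.2 Organization of the paper.** Section 2 collects the background. Section 3 defines the model, proves the main theorem and applies it to classification. Section 4 lists some open questions.

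## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, and $[\![\cdot]\!]$ for the indicator of a statement. We often use the inequality $|\langle R,X\rangle|\le\|R\|_\infty\|X\|_1$.

**2.1 Concentration bounds.** We need one result from probability.

LEMMA 2.1 (HOEFFDING [5, Theorem 2 and its proof]). *Let $S$ be a finite sum of independent random variables, the $u$-th of which lies in an interval of length $b_u$, and let $\|b\|_2\le v$. Then for all $\tau>0$ and all real $\lambda$,*

$$\Pr\big[|S-\mathrm ES|\ge\tau\big]\le2e^{-2\tau^2/v^2},\tag{1}$$

$$\mathrm E\,e^{\lambda(S-\mathrm ES)}\le e^{\lambda^2v^2/8}.\tag{2}$$

The main theorem uses only (1).

**2.2 Mixture models and pseudoinverses.** A *topic* is a probability vector in $\mathbb R^n$, where $n$ is the number of terms. A *mixture* $D$ is a convex combination of topics. A *document* of length $N$ consists of $N$ independent samples from $D$, and $\tilde D$ denotes its vector of term counts divided by $N$. A *pseudoinverse* of a matrix $W$ is a matrix $V$ with $VW=I$.

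The following duality is known [1, Section 3]. We use it only for classification.

LEMMA 2.2 (BOUNDED PSEUDOINVERSE). *If $\|\mathbf p\|_\infty\le\beta\|W\mathbf p\|_1$ for all $\mathbf p$, then $W$ has a pseudoinverse with entries in $[-\beta,\beta]$.*

*Proof.* The linear functional $W\mathbf p\mapsto p_i$ is well defined on the column space of $W$, and has norm at most $\beta$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it equals $\langle R,\cdot\rangle$ for some $R\in\mathbb R^n$ with $\|R\|_\infty\le\beta$. Take this $R$ as row $i$. ■

## 3 Hierarchical Mixture Models

**3.1 Model for the hierarchy.** We recall the model of [9]. An adversary picks any topic as the root. To create a child $T'$ of a topic $T$, he specifies the distribution of a *mutation vector* $\mathcal E\in\mathbb R^n$, and in doing so he may use everything drawn so far. The *history* of $\mathcal E$ consists of those earlier draws and all his choices up to and including this one. Given the history, we require the following.

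(i) Each $\mathcal E_u$ lies in an interval $[A_u,B_u]$ with $A_u\ge-T_u$.

(ii) The coordinates $\mathcal E_u$ are independent and have mean zero.

Put $b=B-A$. The *size* and the *slope* of the mutation are

$$\mu=\mathrm E\big[\|\mathcal E\|_1\mid\text{history}\big],\qquad\operatorname{slope}[\mathcal E]=\frac{\mu}{\|b\|_2}.$$

Since $\mathcal E_u$ has mean zero, its interval contains $0$, and so $|\mathcal E_u|\le b_u$. For the same reason, its positive and negative parts each have mean $\frac12\mathrm E|\mathcal E_u|$. The negative part is at most $T_u$, so $\mu\le2$.

The child is $T+\mathcal E$, rescaled to have total mass one.¹ Thus $(1+\langle\mathbf 1,\mathcal E\rangle)\,T'=T+\mathcal E$, which we use in the form

$$T'-T=\mathcal E-\langle\mathbf 1,\mathcal E\rangle\,T'.\tag{3}$$

From now on we fix a path from the root, with topic matrix $W=[T^{(0)},\dots,T^{(l-1)}]$. The mutation that produces $T^{(j)}$ is $\mathcal E^{(j)}$. It has history $\mathcal H_j$, size $\mu_j$ and vector of interval lengths $b^{(j)}$. A single topic has $\Gamma=1$, so we assume $l\ge2$. Given $\delta\in(0,1)$, our hypothesis is that the adversary always keeps

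$$\mu_j\ge\Delta>0\quad\text{and}\quad\operatorname{slope}[\mathcal E^{(j)}]\ge6l\sqrt{\ln(2l^2/\delta)}\qquad(1\le j<l).\tag{4}$$

**Remark:** Condition (4) follows from the hypothesis of [9, Theorem 3.4]. That theorem assumes $\Delta\le\mu_j\le2$ and, for $t=l-1$ mutations, a slope of at least²

$$6(t+1)\sqrt{t\,\big(5\ln3t+|\ln\Delta\delta|\big)}.$$

Since $\Delta\le2$ and $l\le2t$, we have $5\ln3t+|\ln\Delta\delta|\ge\ln\frac{(3t)^5}{2\delta}\ge\ln\frac{2l^2}{\delta}$. So the slope assumed there is at least $\sqrt t$ times the one in (4).

¹ If $T+\mathcal E=0$, let $T'$ be any topic. Identity (3) still holds.

² Equation (8) of [9] prints $\ln|\Delta\delta|$, a misprint for $|\ln\Delta\delta|$. Read literally, it would impose no slope condition at $\Delta\delta=(3t)^{-5}$. It would then admit a vocabulary of one term, where all topics coincide.

**3.2 Analysis: Overview.** For each edge of the path we record which terms gained weight, and subtract the probability that they would. This defines the *test vectors*

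$$R^{(i)}_u=[\![\mathcal E^{(i)}_u>0]\!]-\Pr\big[\mathcal E^{(i)}_u>0\mid\mathcal H_i\big]\qquad(1\le i<l).$$

We also set $R^{(0)}=\mathbf 1$. All entries of these vectors lie in $[-1,1]$.

In Section 3.3 we show that the inner products of tests with mutations form a nearly diagonal matrix, and deduce the main theorem. Section 3.4 deals with topics off the path and with classification.

**3.3 From test vectors to linear independence.** The first lemma contains all the probability in the proof.

LEMMA 3.1 (EACH TEST DETECTS ITS OWN MUTATION). *Assume (4). With probability at least $1-\delta$, for all $0\le i<l$ and $1\le j<l$,*

$$\Big|\langle R^{(i)},\mathcal E^{(j)}\rangle-\frac{\mu_j}{2}[\![i=j]\!]\Big|\le\frac{\mu_j}{8l}.\tag{5}$$

*Proof.* Fix $i$ and $j$, let $k=\max(i,j)$, and condition on $\mathcal H_k$. This fixes $\mu_j$ and $b^{(j)}$. Each product $x_u=R^{(i)}_u\mathcal E^{(j)}_u$ is now a function of $\mathcal E^{(k)}_u$ alone, so the $x_u$ are independent. There are three cases.

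- If $i<j$, then $R^{(i)}_u$ is a constant in $[-1,1]$. The other factor has mean zero and lies in an interval of length $b^{(j)}_u$.
- If $i>j$, then $\mathcal E^{(j)}_u$ is a constant of absolute value at most $b^{(j)}_u$. The other factor has mean zero and lies in an interval of length $1$.
- If $i=j$, the two factors never have opposite signs, so $0\le x_u\le b^{(j)}_u$. Also, $x_u$ is the positive part of $\mathcal E^{(j)}_u$ minus a constant multiple of $\mathcal E^{(j)}_u$, so its mean is $\frac12\mathrm E|\mathcal E^{(j)}_u|$.

In every case $x_u$ lies in an interval of length $b^{(j)}_u$, and $\sum_ux_u$ has mean $\frac{\mu_j}2[\![i=j]\!]$. By (1) and (4), the conditional probability that (5) fails is at most

$$2\exp\Big(-\frac{\mu_j^2}{32\,l^2\,\|b^{(j)}\|_2^2}\Big)\le\frac{\delta}{l^2}.$$

Now average over $\mathcal H_k$ and sum over the fewer than $l^2$ pairs $(i,j)$. ■

The rest of the argument is deterministic.

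THEOREM 3.2 (TOPICS ON A PATH ARE INDEPENDENT). *Assume (4). With probability at least $1-\delta$,*

$$\|W\mathbf p\|_1\ge\frac{\Delta}{16}\|\mathbf p\|_\infty\quad\text{for all }\mathbf p\in\mathbb R^l,\tag{6}$$

*and in particular $\Gamma(W)\ge\frac{\Delta}{16l}\ge\frac{\Delta}{18l}$.*

*Proof.* Suppose that all the inequalities (5) hold. Take the inner product of (3) with $R^{(i)}$. We have $|\langle R^{(i)},T^{(j)}\rangle|\le1$, and (5) for $R^{(0)}$ gives $|\langle\mathbf 1,\mathcal E^{(j)}\rangle|\le\mu_j/(8l)$. Hence

$$\Big|\langle R^{(i)},T^{(j)}-T^{(j-1)}\rangle-\frac{\mu_j}2[\![i=j]\!]\Big|\le\frac{\mu_j}{4l}\qquad(1\le i,j<l).\tag{7}$$

Let $X=W\mathbf p$, and put $P_j=p_j+\dots+p_{l-1}$, with $P_l=0$. Summation by parts gives

$$X-P_0T^{(0)}=\sum_{j=1}^{l-1}P_j\,\big(T^{(j)}-T^{(j-1)}\big).\tag{8}$$

Every topic has mass one, so $|P_0|=|\langle\mathbf 1,X\rangle|\le\|X\|_1$. The left side of (8) therefore has $L_1$ norm at most $2\|X\|_1$.

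Choose $i\ge1$ that maximizes $\mu_i|P_i|$, and call the maximum $M$. Taking the inner product of (8) with $R^{(i)}$ and using (7), we get

$$2\|X\|_1\ \ge\ \frac{\mu_i|P_i|}2-\sum_{j=1}^{l-1}\frac{\mu_j|P_j|}{4l}\ \ge\ \frac M2-\frac M4\ =\ \frac M4.$$

Thus $\Delta|P_j|\le8\|X\|_1$ for every $j\ge1$. The same holds for $j=0$, because $\Delta\le2$. Since $p_j=P_j-P_{j+1}$, this proves (6). The bound on $\Gamma(W)$ follows from $\|\mathbf p\|_1\le l\|\mathbf p\|_\infty$. ■

This completes the proof of [9, Theorem 3.4].

**Remark:** The bound (6) is optimal up to a constant factor. For $\mathbf p=(-1,\,1+\langle\mathbf 1,\mathcal E^{(1)}\rangle,\,0,\dots,0)$ we have $W\mathbf p=\mathcal E^{(1)}$. If $\mu_1=\Delta$, Markov's inequality gives $\|W\mathbf p\|_1\le2\Delta\|\mathbf p\|_\infty$ with probability at least $1/2$.

**3.4 Classification along a path.** We now follow the plan of [9, Section 3.4], which is to walk from each topic back to the path one edge at a time. Identity (3) keeps this part short as well.

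DEFINITION 1 (PROJECTION ONTO THE PATH [9]). *Let $D$ be a mixture, with fixed weights, of the topics at fixed nodes of the tree. Let $r_i$ be the total weight of the nodes whose nearest topic on the path is $T^{(i)}$. The* projection *of $D$ is $W\mathbf r$.*

We call the edges that join these nodes to the path *side edges*, and suppose that every node of the mixture is at most $m$ edges from the path. As in the proof of [9, Lemma 3.5], the side branches must evolve independently of the path below them. Precisely, we assume that the side mutations can be regarded as drawn after the path, so that their histories include $W$. This holds, for example, if the adversary chooses each distribution by looking only at ancestors. (Theorem 3.2 needs no such assumption.) Let $\sigma>0$ be a lower bound on the slopes of the side mutations.

LEMMA 3.3 (SIDE EDGES HAVE LITTLE EFFECT). *Condition on $W$, and let $R$ be a vector determined by $W$ with $\|R\|_\infty\le\beta$. For every $x>0$, with probability at least $1-2e^{-x^2/2}$,*

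$$|\langle R,D-W\mathbf r\rangle|\le\frac{2m\beta x}{\sigma}.$$

*Proof.* If $m=0$ then $D=W\mathbf r$, so let $m\ge1$. For a side edge $e$ from $T_e$ to $T'_e$, let $\mathcal E^{(e)}$ be its mutation and $w_e$ the total weight of the nodes below it. Telescoping gives $D-W\mathbf r=\sum_ew_e(T'_e-T_e)$, where $\sum_ew_e\le m$. By (3),

$$\frac{|\langle R,D-W\mathbf r\rangle|}{2m}\le Z,\qquad\text{where }Z=\sum_e\frac{w_e}{2m}\Big(|\langle R,\mathcal E^{(e)}\rangle|+|\langle\beta\mathbf 1,\mathcal E^{(e)}\rangle|\Big).$$

Every side mutation has $\|b\|_2\le\mu/\sigma\le2/\sigma$. So, given the history of its edge, each inner product $S$ in this sum has mean zero and satisfies Lemma 2.1 with $v=2\beta/\sigma$. Applying (2) with $\pm\lambda$ and averaging over the history gives $\mathrm Ee^{\lambda|S|}\le2e^{\lambda^2v^2/8}$ for $\lambda>0$.

The coefficients of the terms $|S|$ in $Z$ sum to at most one. By convexity, $\mathrm Ee^{\lambda Z}$ obeys the same bound. Markov's inequality with $\lambda=2x/v$ now gives $\Pr[Z\ge vx/2]\le2e^{-x^2/2}$, and $vx/2=\beta x/\sigma$. ■

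The classifier is the one from [7, 9].

ALGORITHM 3.1 (RELEVANCE ALONG A PATH).

*Input:* the path matrix $W$ and a document $\tilde D$.
*Output:* an estimate $\tilde{\mathbf r}$ of $\mathbf r$.

1. By linear programming, find a pseudoinverse $V$ of $W$ that minimizes $\max_{i,u}|V_{iu}|$.
2. Output $\tilde{\mathbf r}=V\tilde D$.

COROLLARY 3.4 (ACCURACY OF CLASSIFICATION). *Assume (4) and the conditions above on the side edges. For a document of length $N$ sampled from $D$, with probability at least $1-2\delta$,*

$$\|\tilde{\mathbf r}-\mathbf r\|_\infty\le\frac{16}{\Delta}\sqrt{2\ln\frac{4l}\delta}\,\Big(\frac{2m}\sigma+\frac1{\sqrt N}\Big).\tag{9}$$

*Proof.* Put $\beta=16/\Delta$ and $x=\sqrt{2\ln(4l/\delta)}$. With probability at least $1-\delta$ the matrix $W$ satisfies (6), and we condition on such a $W$. By Lemma 2.2, row $i$ of $V$ is a vector $R$ with $\|R\|_\infty\le\beta$. Since $VW=I$,

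$$\tilde r_i-r_i=\langle R,D-W\mathbf r\rangle+\langle R,\tilde D-D\rangle.$$

Lemma 3.3 bounds the first term in absolute value by $2m\beta x/\sigma$. Given $D$, the quantity $\langle R,\tilde D\rangle$ has mean $\langle R,D\rangle$ and is a sum of $N$ independent variables in $[-\beta/N,\beta/N]$. So (1) bounds the second term in absolute value by $\beta x/\sqrt N$. Each bound fails with probability at most $2e^{-x^2/2}=\delta/(2l)$, and there are two bounds for each of the $l$ rows. ■

The right side of (9) involves neither the size of the vocabulary nor the number of topics in the tree or in the mixture. If the document comes from a single topic, then $\mathbf r$ is a coordinate vector. As soon as the bound is below $1/2$, the largest entry of $\tilde{\mathbf r}$ identifies the most specialized topic on the path to which the document belongs.

## 4 Conclusions and Open Problems

The independence of the topics on a path is witnessed by $l$ explicit vectors: the all-ones vector and the centered signs of the mutations. Checking them takes one Hoeffding estimate for each pair of a test and a mutation.

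We leave two questions. The bound (6) has the right order, but passing from it to $\Gamma(W)$ loses a factor of $l$, and we do not know how much of this loss is necessary. Also, the slope in (4) grows with $l$ mainly because we add the errors in (7) by absolute value. It would be interesting to know whether (6) survives with a slope of order $\sqrt l$, up to logarithmic factors.

## 5 References

[1] S. Arora, R. Ge, F. Koehler, T. Ma, and A. Moitra. Provable algorithms for inference in topic models. In *ICML*, 2016. arXiv:1605.08491.

[2] D. Blei, T. Griffiths, M. Jordan, and J. Tenenbaum. Hierarchical topic models and the nested Chinese restaurant process. In *NIPS 16*, 2004.

[3] E. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. on Information Theory*, 57, 2011. arXiv:1011.3854.

[4] S. Chakraborty, R. Lei, and X. Nguyen. Learning topic hierarchies by tree-directed latent variable models. arXiv:2408.14327, 2024.

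[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. of the American Statistical Association*, 58(301):13–30, 1963.

[6] T. Hofmann. The cluster-abstraction model: Unsupervised learning of topic hierarchies from text data. In *IJCAI*, 1999.

[7] J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. In *STOC*, 2004.

[8] L. Mattner and U. Rösler. Optimal $L^1$-bounds for submartingales. arXiv:0809.3522, 2008.

[9] M. Sandler. Hierarchical mixture models: a probabilistic analysis. In *KDD*, 2007.

[10] J. M. Varah. A lower bound for the smallest singular value of a matrix. *Linear Algebra and its Applications*, 11:3–5, 1975.
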